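\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Relations between Stable Matchings and the Core
in a Market with Ties and Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a many-to-one matching market with ties in which every hospital has
a matroid constraint and a responsive preference.
Kamiyama proved that, in this market, the weakly stable matchings lie in the weak core,
the strongly stable matchings form the strong core, and
the super-stable matchings form the super core.
His proof rests on the symmetric exchange theorem for bases and on a serial version of it.
We derive all three statements from one short induction that uses
nothing about matroids beyond the two independence axioms.
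\end{abstract}

\section{Introduction}

A matching is stable, in the sense of Gale and Shapley~\cite{GaleS62}, when no pair
of agents gains by leaving it.
It is in the core when no coalition of any size gains by rematching among its own members.
The two requirements are equivalent in one-to-one markets with strict
preferences (see \cite{Roth85}).

When preferences have ties, the word ``gains'' has three readings.
We may ask that all the deviating agents be better off,
that none be worse off and one be better off, or
only that none be worse off although some agent changes partners.
For pairs, these readings lead to weak stability, strong stability, and
super-stability, which go back to Irving~\cite{Irving94}.
For coalitions, they lead to the weak core, the strong core, and the super core.

Bonifacio, Juarez, Neme, and Oviedo~\cite{BonifacioJNO24} compared these notions in
many-to-one markets with capacities and responsive preferences.
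They showed that weak stability implies membership in the weak core, and that,
under each of the other two readings, stability is equivalent to membership in the core.
Kamiyama~\cite{Kamiyama24} extended the three results from capacities to matroids,
which have been used as constraints on stable matchings since the work of
Fleiner~\cite{Fleiner03}.
His proof is the only one that we know for general matroids.
It restricts the matroid of a hospital to the union of its old and new assignments,
extends the new assignment to a base, and
joins the two bases by a sequence of exchanges due to
Gabow, Glover, and Klingman~\cite{GabowGK74}.
That sequence is obtained from the symmetric exchange theorem of Brualdi~\cite{Brualdi69}.
The argument is carried out four times: twice for strong stability and
once for each of the other notions.

We give a simpler proof of Kamiyama's theorem under the same assumptions.
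Symmetric exchange serves to find one pair of edges that can be swapped in
both the old and the new assignment.
We observe that no such pair is needed.
If we start from the worst edge that the hospital gives up, then
two ordinary swaps, each supplied by the augmentation axiom,
can be compared by transitivity.
This removes both exchange theorems, as well as bases and restrictions, from the proof.
The resulting statement (Lemma~\ref{lemma:main}) also describes the case where
the hospital is indifferent, so a single application of it covers all three notions.

Several ingredients come from earlier work.
The reduction to one hospital and the construction of a coalition from a blocking edge
follow \cite{BonifacioJNO24,Kamiyama24}, and the worst departing agent
already appears in the proofs for capacities in \cite{BonifacioJNO24}.
Combining an extreme element with augmentation is the classical way to
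analyze the greedy algorithm~\cite{Gale68,Edmonds71}.
Lemma~\ref{lemma:main} is an ordinal form, with ties, of the familiar fact that a base
with no improving swap has maximum weight; for related local optimality criteria, see
Murota and Shioura~\cite{MurotaS03} and, in matching markets,
Imamura and Kawase~\cite{ImamuraK26}.
Our contribution is the shorter route to the theorem.

\section{Preliminaries}

We abbreviate $X \cup \{x\}$ to $X + x$ and $X \setminus \{x\}$ to $X - x$.
The model is that of \cite{Kamiyama24}, and we keep its notation.

\subsection{Matroids}

A \emph{matroid} $(U,\mathcal{I})$ consists of a finite set $U$ and a non-empty
family $\mathcal{I}$ of subsets of $U$, called \emph{independent sets},
that obeys two axioms.
\begin{description}
\item[(I1)]
Subsets of independent sets are independent.
\item[(I2)]
Whenever $I,J$ are independent and $|I| < |J|$, the set $I + u$ is independent
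for some $u \in J \setminus I$.
\end{description}

\subsection{Setting}

The market is a finite simple bipartite graph $G = (V,E)$ whose two sides are
a set $D$ of \emph{doctors} and a set $H$ of \emph{hospitals}.
For $F \subseteq E$ and $v \in V$, the set of edges of $F$ incident to $v$
is written $F(v)$.
Each hospital $h$ has a matroid $(E(h),\mathcal{I}_h)$ in which all singletons
are independent.
A \emph{matching} is a set $\mu \subseteq E$ with $|\mu(d)| \le 1$ for all $d \in D$ and
$\mu(h) \in \mathcal{I}_h$ for all $h \in H$.
We identify a set consisting of one edge with that edge.

Each vertex $v$ has a complete and transitive preference $\succsim_v$,
with strict part $\succ_v$ and indifference $\sim_v$.
The preference of a doctor $d$ is defined on $E(d) \cup \{\emptyset\}$, and
$e \succ_d \emptyset$ for all $e \in E(d)$.
The preference of a hospital $h$ is defined on $\mathcal{I}_h$ and is \emph{responsive},
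which means that the following hold for all $I \in \mathcal{I}_h$ and $f \in I$.
\begin{description}
\item[(R1)]
$I \succ_h I - f$.
\item[(R2)]
If $e \in E(h) \setminus I$ and $I + e - f \in \mathcal{I}_h$, then
$I + e - f \succsim_h I \iff e \succsim_h f$.
\end{description}
Applying (R2) to the reverse swap shows that, in the same situation,
$I \succsim_h I + e - f \iff f \succsim_h e$.
Hence (R2) also holds with $\succ_h$ or $\sim_h$ on both sides, and we use it in these forms too.

\subsection{Stable matchings}

Let $h \in H$, $I \in \mathcal{I}_h$, and $e \in E(h) \setminus I$.
The edge $e$ \emph{weakly} (resp.\ \emph{strongly}) \emph{blocks $I$ on $h$} if
\begin{itemize}
\item
$I + e \in \mathcal{I}_h$, or
\item
$I + e - f \in \mathcal{I}_h$ for some $f \in I$ with
$e \succsim_h f$ (resp.\ $e \succ_h f$).\footnote{%
This wording is used in \cite[Definition~1]{Kamiyama26}.
In \cite{Kamiyama24}, when $I + e \notin \mathcal{I}_h$, the edge $f \in I$ is instead
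taken from the fundamental circuit of $e$, that is, the unique minimal
non-independent subset of $I + e$ (see \cite[Section~1.1]{Oxley11}).
The definitions agree, since $I + e - f$ is independent exactly when $f$ lies in that subset.
Circuits play no other role here.}
\end{itemize}

Now let $\mu$ be a matching and $e = (d,h) \in E \setminus \mu$.
The edge $e$ weakly (resp.\ strongly) blocks \emph{$\mu$ on $h$} if it so blocks
$\mu(h)$ on $h$.
It weakly (resp.\ strongly) blocks \emph{$\mu$ on $d$} if
$e \succsim_d \mu(d)$ (resp.\ $e \succ_d \mu(d)$).
Combining the two ends, we say that $e$
\begin{itemize}
\item
\emph{strongly blocks} $\mu$ if it strongly blocks $\mu$ on both ends;
\item
\emph{weakly blocks} $\mu$ if it weakly blocks $\mu$ on both ends and strongly on at least one;
\item
\emph{super weakly blocks} $\mu$ if it weakly blocks $\mu$ on both ends.
\end{itemize}
The matchings that no edge blocks in the first, second, and third sense are
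called \emph{weakly stable}, \emph{strongly stable}, and \emph{super-stable}.
They form the sets $\mathcal{S}$, $\mathcal{SS}$, and $\mathcal{SSS}$, respectively.

\subsection{Core}

A matching $\sigma$ is \emph{consistent} with a non-empty set $C \subseteq V$ if
every edge of $\sigma$ with one end in $C$ has both ends in $C$.
Suppose that $\sigma$ is consistent with $C$ and that
$\sigma(v) \succsim_v \mu(v)$ for all $v \in C$, where $\mu$ is a matching.
Then we say that, by means of $\sigma$, the coalition $C$
\begin{itemize}
\item
\emph{strongly blocks} $\mu$ if $\sigma(v) \succ_v \mu(v)$ for all $v \in C$;
\item
\emph{weakly blocks} $\mu$ if $\sigma(v) \succ_v \mu(v)$ for some $v \in C$;
\item
\emph{super weakly blocks} $\mu$ if $\sigma(v) \neq \mu(v)$ for some $v \in C$.
\end{itemize}
The matchings that no coalition blocks in the first, second, and third sense form the
\emph{weak core} $\mathcal{C}$, the \emph{strong core} $\mathcal{C}_S$, and the
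\emph{super core} $\mathcal{C}_{SS}$, respectively.
For edges and for coalitions alike, each sense of blocking implies the next one in the list.

\subsection{Useful lemma}

\begin{lemma} \label{lemma:main}
Let $h \in H$, and let $I,J \in \mathcal{I}_h$ satisfy $J \succsim_h I$.
If no edge of $J \setminus I$ strongly blocks $I$ on $h$, then
$J \sim_h I$ and every edge of $J \setminus I$ weakly blocks $I$ on $h$.
\end{lemma}
\begin{proof}
We omit $h$ from the notation, fix $I$, and use induction on $|I \setminus J|$.

If $|J| > |I|$, then (I2) gives an edge of $J \setminus I$ that strongly blocks $I$,
contrary to the assumption.
If $|J| < |I|$, then (I2) gives $f \in I \setminus J$ with $J + f$ independent, and
$J + f \succ J \succsim I$ by (R1).
As $(J + f) \setminus I = J \setminus I$, this contradicts the induction hypothesis.
So $|J| = |I|$, and there is nothing to prove if $I \setminus J$ is empty.

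Otherwise, let $f$ be a least preferred edge of $I \setminus J$.
Augmenting $I - f$ from $J$ by (I2), we find $e \in J \setminus I$ with $I + e - f$ independent.
Augmenting $J - e$ from $I$, we find $f' \in I \setminus J$ with $K := J + f' - e$ independent.
By the choice of $f$, and because $e$ does not strongly block $I$,
\[
f' \succsim f \succsim e .
\]
Hence $K \succsim J \succsim I$ by (R2).
Since $K \setminus I = (J \setminus I) - e$ and $|I \setminus K| < |I \setminus J|$,
the induction hypothesis shows that $K \sim I$ and that
every edge of $(J \setminus I) - e$ weakly blocks $I$.
Therefore $K \sim J \sim I$.
Now (R2) gives $e \sim f' \succsim f$, so $e$ weakly blocks $I$ as well.
\end{proof}

\section{Results}

\begin{theorem}[Kamiyama~\cite{Kamiyama24}] \label{theorem:main}
In the market of Section~2.2,
\[
\mathcal{S} \subseteq \mathcal{C}, \qquad
\mathcal{SS} = \mathcal{C}_S, \qquad
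\mathcal{SSS} = \mathcal{C}_{SS}.
\]
\end{theorem}
\begin{proof}
\emph{From a coalition to an edge.}
Fix one of the three senses, and let $C$ block a matching $\mu$ in that sense by means of $\sigma$.
We find an edge that blocks $\mu$ in the same sense.
This proves $\mathcal{S} \subseteq \mathcal{C}$,
$\mathcal{SS} \subseteq \mathcal{C}_S$, and $\mathcal{SSS} \subseteq \mathcal{C}_{SS}$.

Choose $v \in C$ with $\sigma(v) \neq \mu(v)$, and with
$\sigma(v) \succ_v \mu(v)$ if the sense is strong or weak.
Every agent strictly prefers its assignment to each proper subset of it
(for hospitals, by (R1)).
So there is an edge $g = (d,h) \in \sigma(v) \setminus \mu$, and
$v \in \{d,h\} \subseteq C$ by consistency.
Again by consistency, the doctor of each edge of $\sigma(h) \setminus \mu(h)$ is in $C$.
Thus each of these edges weakly blocks $\mu$ on its doctor, and
does so strongly if the sense is strong.

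If one of these edges strongly blocks $\mu$ on $h$, then it is the required edge.
Otherwise, Lemma~\ref{lemma:main} with $I = \mu(h)$ and $J = \sigma(h)$ shows that
$\sigma(h) \sim_h \mu(h)$ and that $g$ weakly blocks $\mu$ on $h$.
In particular, the sense is not strong, and $g$ super weakly blocks $\mu$.
If the sense is weak, then $\sigma(v) \succ_v \mu(v)$ forces $v = d$.
So $g \succ_d \mu(d)$, and $g$ weakly blocks $\mu$.

\medskip
\noindent
\emph{From an edge to a coalition.}
Let $e = (d,h)$ super weakly block a matching $\mu$.
By (R1) and (R2), some set $\sigma \in \mathcal{I}_h$ of the form $\mu(h) + e$ or
$\mu(h) + e - f$ with $f \in \mu(h)$ satisfies $\sigma \succsim_h \mu(h)$, and we can take
$\sigma \succ_h \mu(h)$ if $e$ strongly blocks $\mu$ on $h$.
As $G$ is simple, $\sigma$ is itself a matching.
It is consistent with the set $C$ of ends of its edges.
We have $\sigma(d) = e \succsim_d \mu(d)$ and $\sigma(d) \neq \mu(d)$, and
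the other doctors in $C$ keep their edges.
Hence $C$ super weakly blocks $\mu$.
If $e$ weakly blocks $\mu$, then $d$ or $h$ is strictly better off in $\sigma$, so
$C$ weakly blocks $\mu$.
This proves $\mathcal{C}_{SS} \subseteq \mathcal{SSS}$ and
$\mathcal{C}_S \subseteq \mathcal{SS}$.
\end{proof}

The first inclusion of Theorem~\ref{theorem:main} can be proper already
for capacity constraints \cite[Example~1]{BonifacioJNO24}.
As pointed out in \cite{Kamiyama24}, the two equalities allow the algorithms of
\cite{Kamiyama22,Kamiyama22b} to test in polynomial time, given independence oracles,
whether the super core and the strong core are empty.

\end{document}
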